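# On the penalty parameters needed by multiplier methods based on Mangasarian's Lagrangian for mathematical programming with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that Mangasarian's augmented Lagrangian, generated by a strictly convex $C^2$ function $\theta$, has a global saddle point at the penalty parameter $\bar c$. We ask how large the penalty parameter must be before some multiplier rule closes the duality gap with polynomially many globally solved subproblems. We consider problems on compact sets, with known $\bar c$ and known bounds on the constraint values and the saddle multiplier, and we count only subproblems. For equality constraints, which include reformulated complementarity constraints, the threshold is $\bar c\,\sup\theta''/\inf\theta''$. Under any smaller bound, every rule needs exponentially many subproblems in the worst case. For inequality constraints there is a different threshold, which equals $\bar c$ exactly when $\theta''$ is positive and log-concave on $(0,\infty)$. For $\theta(s)=|s|^\rho/\rho$ with $\rho>2$, $m$ equality constraints and accuracy $m^{-3}$, penalty parameters of order $m^{(\rho-2)/(\rho-1)}\bar c$ are sufficient and, up to a logarithmic factor, necessary.

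**Keywords** Mathematical program with complementarity constraints · Mangasarian's augmented Lagrangian · Global saddle point · Penalty parameter · Oracle complexity

## 1 Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$\min f(x)\quad\text{s.t.}\quad 0\le G_i(x)\perp H_i(x)\ge0,\quad g_j(x)\le0,\quad h_l(x)=0,\quad x\in X,$$

with finitely many constraints, continuously differentiable data and a closed set $X$; see [13] for background. An NCP function $\phi$ vanishes exactly on $\{(a,b):a,b\ge0,\ ab=0\}$. It converts each complementarity constraint into the equation $\phi(G_i(x),H_i(x))=0$.

Luo, Sun, Xu and Wu [12] applied two classes of augmented Lagrangians to this reformulation, those of Rockafellar and Wets [19] and those of Mangasarian [14]. They showed that several modified multiplier methods have only globally optimal limit points when the subproblems are solved globally. They also proved that the first class has a concave dual function, and recalled from [14, Remark 2.13] that the second class is not concave in the multipliers. This difference has no effect on their convergence theorems, which allow the penalty parameter to tend to infinity. The more general convergence theories in [4,7,21] allow this as well.

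Under suitable conditions a global saddle point exists at a finite penalty parameter $\bar c$ [18,20,22]. If the dual function is concave, cutting plane and bundle methods can then work at $\bar c$ itself (cf. [6]). Nonquadratic multiplier methods have been analyzed for sufficiently large penalty parameters [3] and for convex problems [8,17]. The complexity results in [5,10] are upper bounds for particular methods that seek stationary points.

This paper addresses the following question: *if Mangasarian's Lagrangian has a saddle point at $\bar c$, how far above $\bar c$ must a multiplier method go in order to be efficient?* We have not found this question in the literature. For problems with $m$ constraints on a compact set, with known $\bar c$ and known bounds on the constraint values and the saddle multiplier, we obtain three answers.

1. The function $\theta$ that generates the Lagrangian determines constants $\kappa_=$ and $\kappa_\le$ in $[1,\infty]$, one for each type of constraint. At $c\ge\kappa\bar c$, where $\kappa$ is the relevant constant, $O(m^2\epsilon^{-1}\log(m/\epsilon))$ subproblems reduce the duality gap to $\epsilon$. Under any smaller fixed bound on $c$, every method needs $e^{\Omega(m)}$ subproblems in the worst case, even if it is randomized and uses unbounded multipliers.
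2. All the examples of $\theta$ with $\theta''(0)=0$ given in [12] have $\kappa_==\infty$. For them we determine the trade-off. With $c\le C\bar c$, $C$ above a constant, and accuracy $m^{-3}$, the logarithm of the number of subproblems lies between constant multiples of $mC^{-1/\beta}-O(1)$ and $(1+mC^{-1/\beta})\log m$. Here $\beta\in(0,1)$ is explicit.
3. The same examples have $\kappa_\le=1$. If each equation is written as two inequalities, their dual functions become concave after a change of variables, and $c=\bar c$ suffices.

Only subproblems are counted: the other work done by our algorithm is exponential in $m$. The lower bounds use nonconvex objectives, and they cover the Fischer–Burmeister and min reformulations.

Section 2 defines the two constants. Sections 3 and 4 contain the upper bounds, and Sect. 5 the lower bounds. Section 6 draws the consequences, and Sect. 7 concludes.

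## 2 Mangasarian's Lagrangian and two constants

Collect the constraint functions of the reformulation in $u=(u_1,\dots,u_m)$:

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad u_i(x)=0\ (i\in\mathcal E),\quad u_i(x)\le0\ (i\in\mathcal I),\quad x\in X.$$

We assume that $u$ is continuous and that $(P)$ has a solution, with value $f^*$. Put $D_i=\mathbb R$ for $i\in\mathcal E$ and $D_i=\mathbb R_+$ for $i\in\mathcal I$. Let $[v]_D$ be the projection of $v$ onto $D$. Throughout, $\theta$ satisfies:

(B1) $\theta$ is strictly convex and twice continuously differentiable on $\mathbb R$;

(B2) $\theta(0)=\theta'(0)=0$ and $\theta'(\mathbb R)=\mathbb R$.

A constraint of type $D$ with value $s$ and multiplier $\mu$ contributes the term

$$\ell_c(s,\mu)=\frac1c\big[\theta([cs+\mu]_D)-\theta(\mu)\big].$$

Mangasarian's Lagrangian, called $L_2$ in [12], and its dual function are

$$L(x,\omega,c)=f(x)+K_c(u(x),\omega),\qquad K_c(v,\omega)=\sum_{i=1}^m\ell_c(v_i,\omega_i),\qquad d_c(\omega)=\inf_{x\in X}L(x,\omega,c).$$

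Since $K_c(u(x),\omega)\le0$ at feasible points, $d_c\le f^*$. For $\mu\in D$ we have

$$\ell_c(s,\mu)=\int_0^s\theta'([\mu+ct]_D)\,dt, \tag{1}$$

which is nondecreasing in $c$. The ordinary Lagrange multiplier corresponding to $\mu$ is $y=\theta'(\mu)$.

**Assumption 1** The set $X$ is compact, and $\|u(x)\|_\infty\le U$ on $X$. There is $\omega^*\in\prod_iD_i$ with $\|\omega^*\|_\infty\le R$ and $d_{\bar c}(\omega^*)=f^*$.

The last equality says that $\omega^*$ and any solution form a global saddle point of $L(\cdot,\cdot,\bar c)$.

A *multiplier method* chooses $\omega^k\in\mathbb R^m$ and $c_k>0$ for $k=1,2,\dots$. It receives the lexicographically first global minimizer $x^k$ of $L(\cdot,\omega^k,c_k)$ on $X$, together with $f(x^k)$ and $\nabla f(x^k)$. It knows $\theta,X,u,\bar c,R,U$, and it may use all earlier replies and random numbers in any way. The schemes of [12] based on $L_2$, run with these exact solutions, are multiplier methods.

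Define

$$A(y)=\theta''\big((\theta')^{-1}(y)\big).$$

Its least concave majorant on $D$ is

$$\hat A_D(y)=\sup\{\mathbb EA(Y):\ Y\text{ takes at most two values in }D,\ \mathbb EY=y\}\in[0,\infty].$$

By strict convexity of $\theta$, we have $\hat A_D>0$ on $\operatorname{int}D$. Set

$$\kappa_D=\sup_{y\in\operatorname{int}D}\frac{\hat A_D(y)}{A(y)}\in[1,\infty],\qquad \kappa_==\kappa_{\mathbb R},\qquad\kappa_\le=\kappa_{\mathbb R_+}.$$

**Proposition 1**

(i) $\kappa_\le\le\kappa_==\sup\theta''/\inf\theta''$. In particular, $\kappa_==1$ only for quadratic $\theta$.

(ii) $\kappa_\le=1$ if and only if $\theta''$ is positive and log-concave on $(0,\infty)$.

(iii) Let $\kappa_D<\infty$, let $\mu$ be a random variable with finitely many values in $D$, and let $\theta'(\bar\mu)=\mathbb E\theta'(\mu)$. Then
$$\mathbb E\,\ell_c(s,\mu)\le\ell_{\kappa_Dc}(s,\bar\mu)\qquad\text{for all }s\in\mathbb R,\ c>0.$$

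*Proof* (i) A nonnegative concave function on $\mathbb R$ is constant. Hence $\hat A_{\mathbb R}=\sup A\ge\hat A_{\mathbb R_+}$.

(ii) The equality $\kappa_\le=1$ means that $A$ is positive and concave on $(0,\infty)$. If $\theta''>0$ there, then $\theta'$ is a $C^1$ diffeomorphism of $(0,\infty)$ and $\theta''=A\circ\theta'$. So $A$ is locally Lipschitz if and only if $\log\theta''$ is, and in that case $(\log\theta'')'=A'\circ\theta'$ almost everywhere. One derivative is nonincreasing exactly when the other is.

(iii) Here $A>0$ on $\operatorname{int}D$, and the conjugate of $\theta$ satisfies $(\theta^*)''=1/A$ there. For $y=\theta'(\mu)\in D$ and $z\in\operatorname{int}D$, Taylor's formula gives

$$B(z,y):=\theta^*(z)-\theta^*(y)-\mu(z-y)=\int_0^1\frac{(1-t)(z-y)^2}{A(y+t(z-y))}\,dt .$$

The boundary case $y=0$ follows by monotone convergence. Since $\theta([v]_D)=\sup_{z\in\operatorname{int}D}\{zv-\theta^*(z)\}$ and $\theta(\mu)=\mu y-\theta^*(y)$, we obtain

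$$\ell_c(s,\mu)=\sup_{z\in\operatorname{int}D}\{zs-B(z,y)/c\}.$$

Define $\hat B$ and $\hat\ell_c$ by the same integral and supremum, with $\hat A_D$ in place of $A$. Then $B/\kappa_D\le\hat B\le B$, and so $\ell_c\le\hat\ell_c\le\ell_{\kappa_Dc}$.

The function $(p,a)\mapsto p^2/a$ is convex for $a>0$ and nonincreasing in $a$. As $\hat A_D$ is concave, $\hat B$ is jointly convex. Hence $\hat\ell_c$ is concave in $y$, and Jensen's inequality completes the proof. □

*Remark 1* The Bregman representation of $\ell_c$ is known from the convex theory [8]. The criterion for joint convexity used above is that of Bauschke and Borwein [2]. A similar change of variables makes screening problems convex in [9].

We will also use the following growth condition.

(G) There are $\rho>2$ and $a>0$ such that $\theta''(v)\ge a|v|^{\rho-2}$ on $\mathbb R$, and $\theta''(v)=O(|v|^{\rho-2})$ as $v\to0$.

Under (G) we write $\beta=(\rho-2)/(\rho-1)$.

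*Example 1* The functions with $\theta''(0)=0$ listed in [12] are

$$|s|^\rho/\rho\ \ (\rho>2),\qquad \cosh s-\tfrac12s^2-1,\qquad \tfrac12(\cosh s-1)^2.$$

With $w=\cosh s$, their second derivatives are $(\rho-1)|s|^{\rho-2}$, $w-1$ and $(w-1)(2w+1)$. All three satisfy (G), the last two with $\rho=4$, and all have $\kappa_==\infty$. For $s>0$, the values of $(\log\theta'')''$ are

$$-\frac{\rho-2}{s^2},\qquad-\frac1{w-1},\qquad-\frac1{w-1}+\frac{2w+4}{(2w+1)^2}.$$

These are negative, so $\kappa_\le=1$ in each case.

## 3 An elimination scheme

In this section and the next, Assumption 1 holds, $0<\epsilon\le1/2$, and unspecified constants depend only on $\theta,\bar c,R,U$. Let

$$\Lambda=\max\{|\theta'(v)|:|v|\le R+1+\bar cU\},\qquad \delta=\min\{1,\ \bar c\epsilon/(2m\Lambda)\}.$$

For $|s|\le U$ and $\mu\in D$ with $|\mu|\le R+1$, we have

$$|\ell_{\bar c}(s,\mu)|\le\Lambda U,\qquad|\partial_\mu\ell_{\bar c}(s,\mu)|\le2\Lambda/\bar c. \tag{2}$$

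**Algorithm 1** (Elimination of multipliers)

*Step 0.* (Initialization) Fix $c>0$. Let $S_1$ consist of all $\omega\in\prod_iD_i$ with $\omega_i\in(\mathbb Z+\frac12)\delta$ and $|\omega_i|\le R+\delta$. Set $k=1$.

*Step 1.* (Averaging) Choose a probability $\pi_k$ on $S_k$, and define $\omega^k$ by $\theta'(\omega^k_i)=\mathbb E_{\pi_k}\theta'(\omega_i)$.

*Step 2.* (Subproblem) Compute a global minimizer $x^k$ of $L(\cdot,\omega^k,c)$ on $X$.

*Step 3.* (Elimination) Put $\Psi_k(\omega)=K_{\bar c}(u(x^k),\omega)$ and
$$S_{k+1}=\{\omega\in S_k:\Psi_k(\omega)>\mathbb E_{\pi_k}\Psi_k+\epsilon/2\}.$$
Stop if this set is empty. Otherwise increase $k$ by one and return to Step 1.

We measure the residual of an iterate by

$$r_i=|u_i(x^k)|\quad(i\in\mathcal E),\qquad r_i=\big|\max\{u_i(x^k),-\omega_i^k/c\}\big|\quad(i\in\mathcal I).$$

It bounds the violation of the $i$th constraint. Put $\varpi_i(t)=\inf_{v\in D_i}[\theta'(v+t)-\theta'(v)]$.

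**Lemma 1** Let $0<c'\le c$ and $W\ge1$. Suppose that in every iteration $\pi_k(\omega)\le W/|S_k|$ for all $\omega\in S_k$, and

$$\mathbb E_{\pi_k}\ell_{\bar c}(s,\omega_i)\le\ell_{c'}(s,\omega_i^k)\qquad(|s|\le U,\ i=1,\dots,m). \tag{3}$$

Then Algorithm 1 stops after $O(Wm^2\epsilon^{-1}\log(m/\epsilon))$ iterations. The iterate with the largest value of $L(x^k,\omega^k,c')$ satisfies

$$d_c(\omega^k)\ge f^*-\epsilon,\qquad f(x^k)\le f^*+\Lambda\sum_ir_i,\qquad\sum_i\int_0^{r_i}\varpi_i((c-c')t)\,dt\le\epsilon. \tag{4}$$

*Proof* Let $M=2m\Lambda U$. By (2), the variable $\Psi_k-\mathbb E_{\pi_k}\Psi_k+M$ is nonnegative, and its mean is $M$. By Markov's inequality, Step 3 removes a set of $\pi_k$-measure at least $(1+2M/\epsilon)^{-1}$. It therefore removes at least the fraction $W^{-1}(1+2M/\epsilon)^{-1}$ of the points of $S_k$. Since $|S_1|\le(2R/\delta+3)^m$, the iteration bound follows.

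Choose $\omega^\circ\in S_1$ with $\|\omega^\circ-\omega^*\|_\infty\le\delta/2$. In the iteration that removes $\omega^\circ$, Assumption 1, (2) and (3) give

$$f^*\le f(x^k)+\Psi_k(\omega^*)\le f(x^k)+\Psi_k(\omega^\circ)+\frac\epsilon2\le f(x^k)+\mathbb E_{\pi_k}\Psi_k+\epsilon\le L(x^k,\omega^k,c')+\epsilon .$$

The selected iterate thus satisfies

$$f^*-\epsilon\le L(x^k,\omega^k,c')\le L(x^k,\omega^k,c)=d_c(\omega^k)\le f^*. \tag{5}$$

Write $s=u_i(x^k)$ and $\mu=\omega_i^k$. For $0\le t\le r_i$, both $\mu+ct\operatorname{sgn}s$ and $\mu+c't\operatorname{sgn}s$ lie in $D_i$. Hence (1) gives

$$\ell_c(s,\mu)-\ell_{c'}(s,\mu)\ge\int_0^{r_i}\varpi_i((c-c')t)\,dt,\qquad-\ell_c(s,\mu)\le|\theta'(\mu)|\,r_i\le\Lambda r_i.$$

Summing over $i$ and using (5) proves (4). □

**Theorem 1** Let Assumption 1 hold. Put $\kappa=\kappa_=$ if $\mathcal E\ne\emptyset$, and $\kappa=\kappa_\le$ otherwise. Suppose that $\kappa<\infty$ and $c\ge\kappa\bar c$. With uniform $\pi_k$, Algorithm 1 finds an iterate satisfying (4), with $c'=\kappa\bar c$, after $O(m^2\epsilon^{-1}\log(m/\epsilon))$ subproblems. If $c>\kappa\bar c$, the residuals $r_i$ of this iterate tend to zero with $\epsilon$, uniformly in $m$.

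*Proof* Proposition 1(i),(iii) gives (3), so Lemma 1 applies with $W=1$. It remains to show that $\varpi_i(t)>0$ for $t>0$.

If $\kappa_=<\infty$, then $\inf\theta''>0$. If $\kappa_\le<\infty$, then $\hat A_{\mathbb R_+}$ is positive and concave on $(0,\infty)$, hence nondecreasing. In that case $\theta''\ge\hat A_{\mathbb R_+}(\theta')/\kappa_\le$ has a positive nondecreasing minorant on $(0,\infty)$. Either way $\varpi_i(t)>0$. □

## 4 Functions with vanishing curvature at the origin

Under (G), Theorem 1 says nothing about equality constraints. The difficulty is that an average of large multipliers can have a coordinate near zero, where $\theta$ is flat. The next lemma reweights the multipliers so that no coordinate suffers much cancellation. It uses the sign-flipping idea from Bang's solution of the plank problem [1].

**Lemma 2** Let $S$ be a finite set and let $0<\tau\le1$. Let $y_1,\dots,y_n:S\to\mathbb R$ satisfy $0<y_{\min}\le|y_i|\le y_{\max}$. Then there is a probability $\pi$ on $S$ such that

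$$\max_{\omega\in S}\pi(\omega)\le\frac{(e^3y_{\max}/y_{\min})^{\tau n}}{|S|},\qquad|\mathbb E_\pi y_i|\ge\frac\tau6\,\mathbb E_\pi|y_i|\quad(i=1,\dots,n).$$

*Proof* For $w\in\mathbb R^n$ define

$$F_w(\omega)=\exp\sum_i\big(w_iy_i(\omega)-2|w_iy_i(\omega)|\big),\qquad Z(w)=\prod_i|w_i|^\tau\sum_{\omega\in S}F_w(\omega).$$

The function $Z$ is continuous. It vanishes on the coordinate hyperplanes and at infinity, so it has a maximizer $w$ with no zero coordinate. Let $\pi$ be proportional to $F_w$, and put $T_i=w_iy_i$.

Differentiating $\log Z$ with respect to $\log|w_i|$ gives $\mathbb E_\pi(2|T_i|-T_i)=\tau$. Therefore

$$\tau/3\le\mathbb E_\pi|T_i|\le\tau,\qquad|w_i|\le\tau/y_{\min}.$$

Changing the sign of $w_i$ does not increase $Z$, so $\mathbb E_\pi e^{-2T_i}\le1$. The function $\chi(t)=e^{-2t}-1+2t$ is convex and satisfies $\chi(t)\ge\chi(|t|)$. Also $\chi(t)\ge t^2$ on $[0,1]$, because $\chi(t)/t^2$ decreases and $\chi(1)>1$. It follows that

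$$2\,\mathbb E_\pi T_i\ge\mathbb E_\pi\chi(T_i)\ge\chi(\mathbb E_\pi|T_i|)\ge(\mathbb E_\pi|T_i|)^2\ge\frac\tau3\,\mathbb E_\pi|T_i|.$$

This is the second assertion.

Comparison with the vector whose entries all equal $\tau/y_{\max}$ gives $Z(w)\ge(\tau/y_{\max})^{\tau n}e^{-3\tau n}|S|$. Since $F_w\le1$, we have
$$\pi(\omega)\le\frac{\prod_i|w_i|^\tau}{Z(w)}\le\frac{(\tau/y_{\min})^{\tau n}}{Z(w)}.$$
The first assertion follows. □

**Theorem 2** Let Assumption 1 and (G) hold, and suppose that $\kappa_\le<\infty$ if $\mathcal I\ne\emptyset$. There are constants $C_0$ and $b'$ with the following property. For $c=C\bar c$ with $C\ge C_0$, and suitable $\pi_k$, Algorithm 1 stops after at most

$$(m/\epsilon)^{\,b'(1+mC^{-1/\beta})}$$

subproblems. One of its iterates satisfies (4) with $c'=c/2$, and has $\max_ir_i\le b'\epsilon^{1/\rho}$.

*Proof* For an equality constraint and $y=\theta'(\mu)$,

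$$\ell_c(s,\mu)-ys=cs^2\int_0^1(1-t)\,\theta''(\mu+tcs)\,dt. \tag{6}$$

By homogeneity and positivity, $\int_0^1(1-t)|\mu+tw|^{\rho-2}dt$ lies between two positive multiples of $|\mu|^{\rho-2}+|w|^{\rho-2}$. By (G), on bounded sets $\theta''(\mu)$, $|\mu|^{\rho-2}$ and $|y|^\beta$ are comparable. So there are $b_1\ge a_1>0$ such that, for $|\mu|\le R+1$ and $|s|\le U$,

$$\begin{aligned}\ell_{c'}(s,\mu)-ys&\ge a_1c's^2\big(|y|^\beta+|c's|^{\rho-2}\big)\quad\text{for all }c'>0,\\ \ell_{\bar c}(s,\mu)-ys&\le b_1\bar cs^2\big(|y|^\beta+|\bar cs|^{\rho-2}\big).\end{aligned} \tag{7}$$

Put $c'=C\bar c/2$ and $\tau=6(2b_1/(a_1C))^{1/\beta}$, so that $a_1c'=b_1\bar c(6/\tau)^\beta$. Choose $C_0$ so that $C\ge C_0$ implies $\tau\le1$, and also $c'\ge\kappa_\le\bar c$ if $\mathcal I\neq\emptyset$.

Obtain $\pi_k$ from Lemma 2, applied on $S_k$ to the functions $y_i=\theta'(\omega_i)$, $i\in\mathcal E$. By (G) we may take $y_{\min}=a(\delta/2)^{\rho-1}/(\rho-1)$ and $y_{\max}=\Lambda$. Thus $\log W=O(\tau m\log(m/\epsilon))$. Since $\beta<1$,

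$$\mathbb E_{\pi_k}|y_i|^\beta\le(\mathbb E_{\pi_k}|y_i|)^\beta\le(6/\tau)^\beta|\theta'(\omega^k_i)|^\beta .$$

Together with (7) and $c'\ge\bar c$, this proves (3) for $i\in\mathcal E$. For $i\in\mathcal I$, (3) follows from Proposition 1(iii). Lemma 1 now gives the iteration bound and (4). Finally, (G) implies $\varpi_i(t)\ge2a(t/2)^{\rho-1}/(\rho-1)$, which gives the bound on $r_i$. □

## 5 Lower bounds for all multiplier methods

Put $\psi(t)=\phi(t,1-t)$, and fix a compact set $J\subset\mathbb R$ with $0$ and $1$ in its interior.

**Assumption 2** The function $\psi$ is continuously differentiable near $J$, and $\psi'(0)\ne0$.

This holds for the Fischer–Burmeister function with $J=[-1,2]$. It holds for the min function with $J=[-1,\frac13]\cup[\frac23,2]$. It implies that $\psi(J)\supset[-\tau_0,\tau_0]$ for some $\tau_0>0$.

A *test problem* has $X=J^m$, $u_i(x)=\psi(x_i)$, and an objective that is $C^1$ near $X$. For $D=\mathbb R$ it is the reformulation of the MPCC

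$$\min f(x)\quad\text{s.t.}\quad0\le x_i\perp1-x_i\ge0\quad(i=1,\dots,m),\qquad x\in J^m.$$

For $D=\mathbb R_+$ its constraints are $\psi(x_i)\le0$. The bound $U$ does not depend on $m$.

A method *stalls for $N$ iterations with gap $\Delta$* if $d_{c_k}(\omega^k)\le f^*-\Delta$ for $k=1,\dots,N$, and the point it outputs after these iterations is not a solution. The next lemma hides a saddle point behind a fixed objective. Its last step is the usual indistinguishability argument for oracle lower bounds [16].

**Lemma 3** Let Assumption 2 hold, and let $m\ge2$ and $\hat c,\Delta,p>0$. Let $\xi$ be a random vector with finitely many values in $D^m$. Let $q\in C^1(\mathbb R^m)$ satisfy $q(0)\le-\Delta$. Suppose that, for all $\omega\in\mathbb R^m$ and $0<c\le\hat c$, every minimizer $v$ of $q+K_c(\cdot,\omega)$ on $\psi(J)^m$ satisfies

$$\mathbb P\{q(v)+K_{\bar c}(v,\xi)<\Delta\}\le p. \tag{8}$$

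Let $N\le1/(4p)$. Then every multiplier method with $c_k\le\hat c$ has a test problem with the following properties.

(i) The problem has a unique solution, and $d_{\bar c}(\omega^*)=f^*$ for some value $\omega^*$ of $\xi$.

(ii) With probability at least $1/2$, the method stalls for $N$ iterations with gap $\Delta$, and $u(x^k)$ minimizes $q+K_{c_k}(\cdot,\omega^k)$ on $\psi(J)^m$ for all $k\le N$.

*Proof* Let $z$ be uniform on $\{0,1\}^m$ and independent of $\xi$. Choose $\delta_0>0$ such that $\delta_0\|x-z\|^2\le\Delta/3$ for all $x\in X$ and all $z$. Put

$$f_0(x)=q(u(x)),\qquad F(x)=-K_{\bar c}(u(x),\xi)+\delta_0\|x-z\|^2 .$$

Take a smooth function $\chi$ with $\chi(t)\ge|t|$, and with equality for $|t|\ge\Delta/3$. Define

$$f=\tfrac12\big(f_0+F+\chi(f_0-F)\big).$$

Then $f\ge\max\{f_0,F\}$, with equality wherever $|f_0-F|\ge\Delta/3$.

Since $F(z)=0$ and $f_0(z)\le-\Delta$, we have $f(z)=0$. Since $f\ge F$, we have $L(x,\xi,\bar c)\ge\delta_0\|x-z\|^2$ on $X$. Hence $z$ is the unique solution and $d_{\bar c}(\xi)=f^*=0$. This proves (i) for every value of $(\xi,z)$.

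Fix the random numbers of the method and run it with the objective $f_0$. The resulting triples $(\omega^k,c_k,x^k)$ do not depend on $(\xi,z)$, and each $u(x^k)$ is a minimizer to which (8) applies. So, with probability at least $1-Np\ge3/4$, we have $f_0(x^k)-F(x^k)\ge2\Delta/3$ for all $k\le N$.

On this event, $f=f_0$ near each $x^k$, while $f\ge f_0$ on $X$. The minimizers of the $k$th subproblem for $f$ therefore include $x^k$ and form a subset of those for $f_0$. So $x^k$ is still the lexicographically first one. By induction, the runs for $f$ and $f_0$ coincide. Moreover,

$$d_{c_k}(\omega^k)\le f_0(0)+K_{c_k}(0,\omega^k)\le-\Delta.$$

The output of the run for $f_0$ equals $z$ with probability at most $2^{-m}\le1/4$. Averaging over the random numbers of the method, we find a value of $(\xi,z)$ for which (ii) holds. □

We first show that both constants in Theorem 1 are optimal.

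**Theorem 3** Let Assumption 2 hold, let $D\in\{\mathbb R,\mathbb R_+\}$, and fix $0<\hat c<\kappa_D\bar c$. There are $R,\gamma,\tau,\eta>0$, independent of $m$, with the following property. For every $m\ge2$ and every multiplier method with $c_k\le\hat c$, some test problem of type $D$ satisfies Assumption 1 and is such that, with probability at least $1/2$:

- the method stalls for $\lfloor e^{\gamma m}/4\rfloor$ iterations with gap $\eta\tau^2m/2$;
- in all these iterations, $|u_i(x^k)|\ge\tau$ for every $i$.

*Proof* By the definition of $\kappa_D$, there are $y_0\in\operatorname{int}D$ and a random variable $Y$ with at most two values in $D$ such that

$$\mathbb EY=y_0,\qquad\bar c\,\mathbb EA(Y)>\hat cA(y_0).$$

After moving the values slightly toward $y_0$, we may assume that $Y\in\operatorname{int}D$. Let $\xi_1,\dots,\xi_m$ be independent copies of $(\theta')^{-1}(Y)$, and let $R$ bound their absolute values.

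The function $\bar\ell(s)=\mathbb E\ell_{\bar c}(s,\xi_1)$ is $C^1$ on $\mathbb R$ and $C^2$ near zero. It satisfies $\bar\ell(0)=0$, $\bar\ell'(0)=y_0$ and $\bar\ell''(0)=\bar c\,\mathbb EA(Y)$. We can thus choose $\eta>0$ and $0<\tau\le\tau_0$ so that $Q(s)=\bar\ell(s)-2\eta s^2$ is $C^2$ on $[-\tau,\tau]$ and

$$Q'(s)\in\operatorname{int}D,\qquad Q''(s)>\hat cA(Q'(s))\qquad(|s|\le\tau). \tag{9}$$

Put
$$\Delta=\eta\tau^2m/2,\qquad q(v)=-\sum_iQ(v_i)-2\Delta.$$

Let $v$ minimize $q+K_c(\cdot,\omega)$ on $\psi(J)^m$, where $c\le\hat c$. Suppose that $|v_i|<\tau$ for some $i$. Then $v_i$ is an interior minimizer of $-Q+\ell_c(\cdot,\omega_i)$, so $\theta'([cv_i+\omega_i]_D)=Q'(v_i)$. By (9), $cv_i+\omega_i\in\operatorname{int}D$. The second derivative at $v_i$ therefore exists and equals $-Q''(v_i)+cA(Q'(v_i))$. This is negative, a contradiction.

Hence $|v_i|\ge\tau$ for all $i$, and $\|v\|^2\ge m\tau^2$. Consequently,

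$$q(v)+K_{\bar c}(v,\xi)-\Delta\ge\sum_i\big[\ell_{\bar c}(v_i,\xi_i)-\bar\ell(v_i)\big]+\frac\eta2\|v\|^2 .$$

The terms of the sum are independent and have mean zero. By (1), the $i$th term ranges over an interval of length at most $2\Lambda|v_i|$, with $\Lambda$ as in Sect. 3. Hoeffding's inequality [11] bounds the probability in (8) by

$$\exp\big(-\eta^2\|v\|^2/(8\Lambda^2)\big)\le e^{-\gamma m},\qquad\gamma=\eta^2\tau^2/(8\Lambda^2).$$

Lemma 3 completes the proof. □

To match Theorem 2 we use correlated multipliers. They are arranged in blocks, so that averaging a block forces two of its coordinates close to zero.

**Theorem 4** Let Assumption 2 and (G) hold. There are $R>0$ and $b\in(0,1]$, depending only on $\theta,\bar c,\psi,J$, with the following property. Let $C\ge1$ and $bmC^{-1/\beta}\ge1$. For every multiplier method with $c_k\le C\bar c$, some test MPCC satisfies Assumption 1 and is such that, with probability at least $1/2$:

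- the method stalls for $\lfloor\frac15\exp(bmC^{-1/\beta})\rfloor$ iterations with gap $bC^{-2/\beta}$;
- in all these iterations, $\|u(x^k)\|_\infty\ge bC^{-1/\beta}$.

*Proof* By (6) and (G), there are $\alpha,b_2>0$ such that

$$\ell_{\bar c}(s,\mu)\ge\theta'(\mu)s+\alpha s^2\quad(s\in\mathbb R,\ 1\le|\theta'(\mu)|\le3),\qquad A(y)\le b_2|y|^\beta\quad(|y|\le3).$$

Set

$$n=\big\lfloor5(b_2C\bar c/\alpha)^{1/\beta}\big\rfloor+2,\qquad\tau=\frac{\min\{\tau_0,1/\alpha\}}n,\qquad\Delta=\frac{\alpha\tau^2}6,\qquad\nu=\lfloor m/n\rfloor .$$

Since $n=O(C^{1/\beta})$, a small enough $b$ ensures that $m\ge n\ge2$.

Partition the indices into blocks $B_1,\dots,B_\nu$ of size at least $n$. Choose $e\in[-1,1]^m$ so that, within each block, its entries include all $n$ points of the uniform grid from $-1$ to $1$. Let $\zeta_1,\dots,\zeta_\nu$ be independent and uniform on $\{-2,2\}$. Define $\xi$ by $\theta'(\xi_i)=\zeta_j-e_i$ for $i\in B_j$. Then $1\le|\theta'(\xi_i)|\le3$, which determines $R$. With $\sigma_j(v)=\sum_{i\in B_j}v_i$, we have

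$$K_{\bar c}(v,\xi)\ge\zeta^T\sigma(v)-e^Tv+\alpha\|v\|^2. \tag{10}$$

Let $T=\{t\in\mathbb R^\nu:\|t\|_\infty\le2,\ \|t\|^2\le\nu\}$, and define

$$\Gamma(\sigma)=\max_{t\in T}t^T\sigma,\qquad\tilde\Gamma(\sigma)=\max_{t\in T}\Big\{t^T\sigma-\frac\Delta\nu\|t\|^2\Big\}.$$

The function $\tilde\Gamma$ is $C^1$, and its gradient is the unique maximizer, which lies in $T$. Also $\tilde\Gamma(0)=0$ and $\tilde\Gamma\ge\Gamma-\Delta$. Put

$$q(v)=e^Tv-\frac\alpha2\|v\|^2+\tilde\Gamma(\sigma(v))-\Delta .$$

Let $v$ minimize $q+K_c(\cdot,\omega)$ on $\psi(J)^m$, where $c\le C\bar c$. We claim that $\|v\|_\infty\ge\tau$. Otherwise $v$ is an interior point. With $t=\nabla\tilde\Gamma(\sigma(v))$, stationarity then gives

$$\theta'(cv_i+\omega_i)=\alpha v_i-e_i-t_j\qquad(i\in B_j).$$

Since $\|t\|^2\le\nu$, some $j$ has $|t_j|\le1$. The block $B_j$ contains distinct indices $i,i'$ with $|e_i+t_j|$ and $|e_{i'}+t_j|$ at most $2/(n-1)\le4/n$. At both indices, the value of $\theta'$ above has modulus at most $5/n$.

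Now increase $v_i$ and decrease $v_{i'}$ by the same amount. This leaves $\sigma(v)$ unchanged. The second derivative of $q+K_c(\cdot,\omega)$ along this line, at $v$, is at most

$$-2\alpha+2C\bar c\,b_2(5/n)^\beta<0.$$

This contradiction proves the claim.

The claim and (10) yield

$$q(v)+K_{\bar c}(v,\xi)\ge\zeta^T\sigma+\Gamma(\sigma)+\frac{\alpha\tau^2}2-2\Delta=\zeta^T\sigma+\Gamma(\sigma)+\Delta,\qquad\sigma=\sigma(v).$$

We bound the probability that $\zeta^T\sigma+\Gamma(\sigma)<0$ by the splitting used for Rademacher sums in [15]. The set $T$ is the intersection of a cube and a ball, both containing $0$ in their interiors. Its support function is therefore the exact infimal convolution of theirs. That is, $\sigma=\sigma'+\sigma''$ for some $\sigma',\sigma''$ with

$$\Gamma(\sigma)=2\|\sigma'\|_1+\sqrt\nu\,\|\sigma''\|.$$

As $\zeta^T\sigma'\ge-2\|\sigma'\|_1$, Hoeffding's inequality gives

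$$\mathbb P\{\zeta^T\sigma+\Gamma(\sigma)<0\}\le\mathbb P\{\zeta^T\sigma''<-\sqrt\nu\,\|\sigma''\|\}\le e^{-\nu/8}.$$

Thus Lemma 3 applies with $p=e^{-\nu/8}$, and $1/(4p)\ge\frac15e^{m/(8n)}$. Since $n=O(C^{1/\beta})$, all the stated bounds hold for a small enough $b$. □

*Remark 2* The proofs of Theorems 3 and 4 are unchanged if each constraint has its own penalty parameter, subject to the same upper bound.

## 6 Consequences for MPCC

Let (G) and Assumption 2 hold. Fix $\bar c$, and take $R$ and $U$ large enough to cover the test problems of Theorem 4. Consider all problems with $m$ equality constraints and no inequalities that satisfy Assumption 1. Let $N(m,C)$ be the least number of iterations within which some multiplier method with $c_k\le C\bar c$ attains $d_{c_k}(\omega^k)\ge f^*-m^{-3}$, with probability greater than $1/2$ on each of these problems.

**Corollary 1** There are $b,b'',C_0>0$ such that, for $m\ge2$ and $C\ge C_0$,

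$$\tfrac15\exp\big(bmC^{-1/\beta}\big)\le N(m,C)\le m^{\,b''(1+mC^{-1/\beta})}.$$

In particular, $N(m,C)$ is polynomially bounded for $C\ge\max\{C_0,m^\beta\}$. It grows faster than every polynomial if $C=o((m/\log m)^\beta)$.

*Proof* The upper bound is Theorem 2 with $\epsilon=m^{-3}$. The lower bound is trivial if $bmC^{-1/\beta}<1$. Otherwise Theorem 4 applies, and its gap satisfies $bC^{-2/\beta}\ge1/(bm^2)>m^{-3}$. □

For the quartic function and the two hyperbolic functions of Example 1, the penalty parameter must thus exceed $\bar c$ by a factor of about $m^{2/3}$ in the worst case. A change of formulation removes this factor.

**Corollary 2** Let $\theta$ be even, with $\theta''$ positive and log-concave on $(0,\infty)$, and let $(P)$ satisfy Assumption 1. Replace each equation $u_i(x)=0$ by the inequalities $u_i(x)\le0$ and $-u_i(x)\le0$. Then:

(i) the new problem satisfies Assumption 1 with the same $\bar c,R,U$;

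(ii) its dual function is concave in the variables $y_i=\theta'(\omega_i)\ge0$;

(iii) for every $c\ge\bar c$, Algorithm 1 reduces its duality gap to $\epsilon$ with $O(m^2\epsilon^{-1}\log(m/\epsilon))$ subproblems.

*Proof* Let $i\in\mathcal E$ and $\mu=\omega_i^*\ge0$. Give the two inequalities the multipliers $\mu$ and $0$. For every $t$,

$$\theta(\max\{t+\mu,0\})+\theta(\max\{-t,0\})\ge\theta(t+\mu).$$

This is clear if $t+\mu\ge0$. Otherwise $-t\ge-t-\mu>0$, and it follows from evenness and monotonicity on $\mathbb R_+$. The case $\mu<0$ is symmetric.

The new Lagrangian at these multipliers thus dominates $L(\cdot,\omega^*,\bar c)$, which proves (i). By Proposition 1(ii), $\kappa_\le=1$. Part (ii) now follows from Proposition 1(iii), since an infimum of concave functions is concave. Part (iii) follows from Theorem 1. □

Corollary 2 applies to every function in Example 1. The multipliers used remain in $[0,R+1]$, so the gain does not come from letting large multipliers act as a penalty parameter.

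## 7 Concluding remarks

The lack of concavity of Mangasarian's Lagrangian has a cost that no multiplier rule can avoid. For equality constraints, only quadratic $\theta$ allows a polynomial number of subproblems on all problems at the penalty parameter that already gives a saddle point. For inequality constraints, the same holds precisely when $\theta''$ is positive and log-concave on $(0,\infty)$.

Two questions remain open. One is whether the factor $\log m$ in the exponent of Corollary 1 can be removed. The other is whether the bound of Theorem 2 at $C\approx m^\beta$ can be attained with only polynomial work between subproblems.
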